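# Mixed equilibrium problems under relaxed monotonicity: existence, and the exact threshold for errors built from the norm and a compact seminorm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixed equilibrium problem for a trifunction that is monotone up to an error $\alpha$, on a convex subset of a Hausdorff topological vector space. Chadli, Pany and Mohapatra proved solvability when $\alpha$ is upper semicontinuous and vanishes to first order along rays. Under weaker forms of their other continuity, convexity and coercivity assumptions, we replace these two requirements by one subdivision condition. Monotonicity is needed at only one value of the parameter, and diagonal convexity is tested on at most three points.

The subdivision condition is exact for errors $\alpha(z)=\omega(\|z\|,p(z))$ in a Banach space, where $p$ is a compact seminorm and $\omega\ge0$ is nondecreasing in each variable. On every weakly compact convex set that is not norm compact and on whose differences $p$ does not vanish identically, the existence theorem holds if and only if $\inf_{0<s\le r\le1}\omega(r,s)/(rs)=0$. Applications to mixed variational-like inequalities are given.

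*2020 Mathematics Subject Classification.* 49J40, 47H05, 47J20, 90C33.

*Key words and phrases.* Mixed equilibrium problem, relaxed $\alpha$-monotonicity, diagonal convexity, KKM technique, semibounded variation.

## 1. Introduction

Variational inequalities, saddle point problems and noncooperative games can all be written as an equilibrium problem:

$$\text{(EP)}\qquad \text{Find } \bar w\in K \text{ such that } f(\bar w,v)\ge0 \text{ for all } v\in K.$$

Ky Fan [12] solved (EP) on compact convex sets for bifunctions that are convex in $v$, upper semicontinuous in $w$ and zero on the diagonal. In infinite dimensions compactness usually comes from a weak topology, and semicontinuity in $w$ is then restrictive. Brézis, Nirenberg and Stampacchia [4] and Blum and Oettli [3] showed how monotonicity can take its place.

Monotonicity has in turn been relaxed by allowing an error term. Dubinskii's operators with semibounded variation [10] have an error that is $o(p)$ for a compact seminorm $p$; see [8] for recent work on this class. Homogeneous errors were considered by Fang and Huang [14] and by Mahato and Nahak [17]. Quadratic errors appear in [2, 5] in connection with quasimonotonicity, and in [9] in metric spaces. Errors of two variables appear in [1].

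Chadli, Pany and Mohapatra [6] studied the following mixed equilibrium problem. Given a convex set $K$ and functions $\phi:K\times K\times K\to\mathbb R$ and $b:K\times K\to\mathbb R$, find $\bar w\in K$ such that

$$\phi(y,\bar w,v)+b(\bar w,v)-b(\bar w,\bar w)\ge0\quad\text{for all } y,v\in K. \tag{1}$$

Their main existence result [6, Theorem 3.2] assumes that

$$\phi(y,w,v)+\phi(y,v,w)\le\alpha(v-w)\quad\text{for all }y,w,v\in K, \tag{2}$$

where $\alpha$ is upper semicontinuous and $\alpha(tz)=o(t)$ along each ray. It also assumes that $\phi$ is $0$-diagonally convex, which is a condition on all finite families of points and parameters. In the weak topology of an infinite-dimensional Banach space, the semicontinuity of $\alpha$ excludes every positive power of the norm. Some restriction on $\alpha$ is necessary, because in Hilbert spaces the fixed point free Lipschitz maps of [16] give unsolvable problems with $\alpha(z)=\|z\|^2$. Our aim is to find out which restriction is the right one.

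We first prove an existence theorem (Theorem 3.5) that contains [6, Theorem 3.2]. The error has only to satisfy a subdivision condition (S), which requires neither semicontinuity nor a limit along rays. Inequality (2) is needed for one value of $y$, and diagonal convexity for at most three points. The same proof treats the problem in which $y$ is replaced by $\bar w$, as in [7, 14].

We then show that (S) cannot be weakened within a large class of errors. Let $K$ be a weakly compact convex subset of a Banach space that is not norm compact. Let $p$ be a compact seminorm that is not identically zero on $K-K$, and let $\alpha(z)=\omega(\|z\|,p(z))$, with $\omega\ge0$ nondecreasing in each variable. Theorem 4.1 states that the existence theorem holds for $\alpha$ on $K$ if and only if

$$\inf_{0<s\le r\le1}\frac{\omega(r,s)}{rs}=0. \tag{3}$$

So within this class the only obstruction is the cross term $\|z\|\,p(z)$. For example, if $\mu,\nu>1$, the error $\|z\|^\mu+p(z)^\nu$ is allowed exactly when $\mu>2$ and $1/\mu+1/\nu<1$. To our knowledge, this threshold has not appeared in the literature.

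Several ingredients are classical. We use Minty's linearization argument as in [4, 6], the transfer of a strict inequality to a neighbourhood as in Tian [19], and a coercivity condition of the type in [13]. Improving an error term by subdividing a segment is familiar from paraconvex and approximately monotone functions [18, 15], where errors of high enough order are known to disappear. Here we balance the number of subdivision points against the length of the step in Minty's argument, and this balance produces (3).

Section 2 contains the definitions and two criteria for (S). The existence results are proved in Section 3, and their sharpness in Section 4. Section 5 deals with mixed variational inequalities, and Section 6 with the scope of the results.

## 2. Preliminaries

Throughout, $K$ is a nonempty convex subset of a real Hausdorff topological vector space $E$. A Banach space $E$ always carries its weak topology, unless the norm is mentioned. We write

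$$\phi_y=\phi(y,\cdot,\cdot),\qquad \beta(w,v)=b(w,v)-b(w,w).$$

For $w\in K$, the set $T(w)=\{h\in E: w+\tau h\in K\text{ for some }\tau>0\}$ is a convex cone containing $0$.

**Definition 2.1.** Let $\alpha:E\to\mathbb R$. A bifunction $f:K\times K\to\mathbb R$ is called

(i) *$\alpha$-monotone* if $f(w,v)+f(v,w)\le\alpha(v-w)$ for all $w,v\in K$;

(ii) *upper hemicontinuous* if $\limsup_{t\to0^+}f(w+t(v-w),v)\le f(w,v)$ for all $w,v\in K$;

(iii) *$0$-diagonally convex of order $m$* if $\sum_{i=1}^m\lambda_if(w,v_i)\ge0$ whenever $w=\sum_{i=1}^m\lambda_iv_i$ is a convex combination of points $v_i\in K$.

The $0$-diagonal convexity of Zhou and Chen [20] is (iii) for all $m$. Order $m$ implies all lower orders, and in particular $f(w,w)\ge0$. Equivalently, order $m$ means that $\sum_{i=1}^m\mu_if(w,v_i)\ge0$ whenever $\mu_i\ge0$ and $\sum_{i=1}^m\mu_i(v_i-w)=0$.

**Definition 2.2.** For $y\in K$, let $\Lambda(y)$ be the set of all $y'\in K$ such that $\phi_{y'}$ is upper hemicontinuous and

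$$(1-t)\,\phi(y,w_t,w)+t\,\phi(y',w_t,v)\ge0 \tag{4}$$

for all $w,v\in K$ and $t\in(0,1)$, where $w_t=(1-t)w+tv$.

If $\phi_y$ is upper hemicontinuous and $0$-diagonally convex of order $2$, then $y\in\Lambda(y)$.

**Definition 2.3.** A function $\alpha:E\to\mathbb R$ satisfies the *subdivision condition* (S) on $K$ if the following holds. For every compact $C\subset K$, $w\in C$, $h\in T(w)$ and $\varepsilon>0$, there exist $t\in(0,\varepsilon)$, an integer $n\ge1$ and a neighbourhood $U$ of $w$ such that

$$n^2\,\alpha\Big(\frac{w+th-u}{n}\Big)\le\varepsilon t\quad\text{for all }u\in U\cap C. \tag{5}$$

**Definition 2.4.** A seminorm $p$ on a Banach space is *compact* if $p\le\|\cdot\|$ and $p$ is weakly continuous on bounded sets. A *modulus* is a function $\omega:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each variable.

For example, $p(z)=\|Jz\|$ is compact if $J$ is a compact linear operator with $\|J\|\le1$. No continuity is required of a modulus.

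**Lemma 2.5.** *Condition* (S) *holds on $K$ in each of the following cases.*

(a) *$\alpha$ is upper semicontinuous and $\liminf_{t\to0^+}\alpha(th)/t\le0$ for every $h\in E$.*

(b) *$E$ is a Banach space and $\alpha(z)=\omega(\|z\|,p(z))$, where $p$ is a compact seminorm and $\omega$ is a modulus satisfying* (3).

*Proof.* (a) Take $n=1$ and $t\in(0,\varepsilon)$ with $\alpha(th)<\varepsilon t$. Upper semicontinuity at $th$ gives $U$.

(b) Put $\rho=1+\|h\|+\sup_{u\in C}\|u-w\|$ and $\theta=\frac12\min\{1,\varepsilon\}$. By (3) there are $0<s\le r\le1$ such that

$$\omega(r,s)\le\frac{\varepsilon\theta}{4\rho^2}\,rs.$$

Let $n=\lceil\rho/r\rceil$ and $t=\theta s/r$. Then $\rho/r\le n\le2\rho/r$ and $0<t<\min\{1,\varepsilon\}$. The set $\{u\in C:p(u-w)<t\}$ is a weak neighbourhood of $w$ in $C$. For $u$ in this set, the vector $z=w+th-u$ satisfies $\|z\|\le\rho$ and $p(z)\le\rho t$. Hence $\|z/n\|\le r$ and $p(z/n)\le rt\le s$. Therefore

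$$n^2\alpha(z/n)\le\frac{4\rho^2}{r^2}\,\omega(r,s)\le\varepsilon\theta\,\frac sr=\varepsilon t.\qquad\square$$

We shall use the following form of Fan's lemma.

**Lemma 2.6** ([11]). *Let $C\subset E$ be nonempty, compact and convex, and let $F(v)$, $v\in C$, be closed subsets of $C$. If $\operatorname{co}\{v_1,\dots,v_m\}\subset\bigcup_{i}F(v_i)$ for all finite families in $C$, then $\bigcap_{v\in C}F(v)\ne\emptyset$.*

## 3. Existence results

We begin with the subdivision estimate.

**Lemma 3.1.** *Let $f$ be $\alpha$-monotone and $0$-diagonally convex of order $2$. For $u,x\in K$, $n\ge1$ and $d=(x-u)/n$,*

$$f(u,u+d)+f(x,x-d)\le n\,\alpha(d).$$

*Proof.* Let $x_i=u+id$. Adding the inequalities $f(x_i,x_{i+1})+f(x_{i+1},x_i)\le\alpha(d)$ for $0\le i<n$ gives

$$f(x_0,x_1)+f(x_n,x_{n-1})+\sum_{i=1}^{n-1}\big[f(x_i,x_{i+1})+f(x_i,x_{i-1})\big]\le n\,\alpha(d).$$

Each bracket is nonnegative, because $x_i$ is the midpoint of $x_{i-1}$ and $x_{i+1}$. $\square$

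In the next two lemmas, $Y$ is a nonempty subset of $K$ with the following properties.

- **(H1)** $\phi_y$ is $\alpha$-monotone for all $y\in Y$, and $\alpha$ satisfies (S) on $K$.
- **(H2)** $\phi_y$ is upper hemicontinuous and $0$-diagonally convex of order $2$ for all $y\in Y$.
- **(H3)** For each $v\in K$, the function $(y,w)\mapsto\phi(y,v,w)$ is lower semicontinuous on compact subsets of $Y\times K$.

For $y\in Y$, $w\in K$ and $h\in T(w)$ we define a forward slope and a backward slope:

$$D_y(w;h)=\inf\Big\{\frac{\phi_y(w,w+\tau h)}{\tau}:\ \tau>0,\ w+\tau h\in K\Big\},$$

$$L_y(w;h)=\limsup_{s\to0^+}\ \sup_{0<\tau\le s}\frac{-\phi_y\big(w+sh,\,w+(s-\tau)h\big)}{\tau}.$$

Both are positively homogeneous in $h$. Moreover $D_y(w;h)\in[-\infty,+\infty)$ and $D_y(w;0)=0$.

**Lemma 3.2.** *Assume* (H1)–(H3), *and let $w\in K$ and $h\in T(w)$.*

(a) *If $y\in Y$, $y'\in\Lambda(y)$, $\tau>0$ and $w+\tau h\in K$, then $L_y(w;h)\le\phi(y',w,w+\tau h)/\tau$.*

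(b) *Let $\sigma:K\to Y$ be continuous, let $C\subset K$ be compact with $w\in C$, and let $c>L_{\sigma(w)}(w;h)$ be real. For every $\varepsilon>0$ there are $t\in(0,\varepsilon)$ with $x:=w+th\in K$, an integer $n\ge1$ and a neighbourhood $U$ of $w$ such that*

$$D_{\sigma(u)}(u;x-u)\le n\,\phi\Big(\sigma(u),u,u+\frac{x-u}{n}\Big)<tc\quad\text{for all }u\in U\cap C. \tag{6}$$

(c) *For every $y\in Y$,*

$$L_y(w;h)=D_y(w;h)=\liminf_{\tau\to0^+}\frac{\phi_y(w,w+\tau h)}{\tau}.$$

*Proof.* (a) By homogeneity it is enough to show that $L_y(w;h)\le\phi(y',w,v)$ when $v=w+h\in K$. Let $0<\tau\le s<1$ and $x=w+sh$. Applying (4) to the segment from $x-\tau h$ to $v=x+(1-s)h$, we obtain

$$\frac{-\phi(y,x,x-\tau h)}{\tau}\le\frac{\phi(y',x,v)}{1-s}.$$

Take the supremum over $\tau$, let $s\to0^+$, and use the upper hemicontinuity of $\phi_{y'}$.

(b) Put $y=\sigma(w)$ and choose a real $c'$ with $L_y(w;h)<c'<c$. There is $s_0\in(0,\varepsilon)$ such that $w+s_0h\in K$ and

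$$-\phi_y\big(w+sh,w+(s-\tau)h\big)\le c'\tau\quad\text{for }0<\tau\le s<s_0. \tag{7}$$

Apply (S) with $\min\{s_0,(c-c')/2\}$ in place of $\varepsilon$. This gives $t<s_0$, $n$ and $U$. Put $x=w+th$. By Lemma 3.1 and (5), every $u\in U\cap C$ satisfies

$$n\,\phi\Big(\sigma(u),u,u+\frac{x-u}{n}\Big)\le\frac{c-c'}{2}\,t-n\,\phi\Big(\sigma(u),x,x+\frac{u-x}{n}\Big).$$

By (H3), the right-hand side is an upper semicontinuous function of $u\in C$. By (7) with $s=t$ and $\tau=t/n$, its value at $u=w$ is at most $\frac{c-c'}2t+c't<ct$. Shrinking $U$ gives the second inequality in (6). The first one follows from the definition of $D$.

(c) Part (a) with $y'=y$ gives $L_y(w;h)\le D_y(w;h)$. Clearly $D_y(w;h)$ does not exceed the lower limit. Now let $c>L_y(w;h)$, and apply (b) with $\sigma\equiv y$ and $C=\{w\}$. It gives arbitrarily small numbers $\tau=t/n$ with $\phi_y(w,w+\tau h)/\tau<c$. $\square$

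The next lemma passes from three points to any finite number of points.

**Lemma 3.3.** *Assume* (H1)–(H3), *and let $y\in Y$ be such that $\phi_y$ is $0$-diagonally convex of order $3$. Then $D_y(w;\cdot)$ is subadditive on $T(w)$ for every $w\in K$. Consequently, for every convex combination $w=\sum_{i=1}^m\lambda_iv_i$ with $v_i\in K$ and $\lambda_i>0$,*

$$\sum_{i=1}^m\lambda_i\,D_y(w;v_i-w)\ge0. \tag{8}$$

*Proof.* Let $h_1,h_2\in T(w)$, put $h=h_1+h_2$, and take real numbers $c_j>D_y(w;h_j)=L_y(w;h_j)$. Choose $s_0>0$ such that $C=\{w+sh:0\le s\le s_0\}\subset K$.

Apply Lemma 3.2(b) to $h_1$ and to $h_2$, with $\sigma\equiv y$. We obtain $t_j>0$, $n_j\ge1$ and $x_j=w+t_jh_j\in K$ with the following property. For all small $s>0$, the points $u=w+sh$ and $z_j=u+(x_j-u)/n_j$ satisfy

$$\frac{n_j}{t_j}\,\phi_y(u,z_j)<c_j,\qquad j=1,2.$$

Put $\kappa_s=1-s/t_1-s/t_2$, which is positive for small $s$. Then

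$$\frac{n_1}{t_1}(z_1-u)+\frac{n_2}{t_2}(z_2-u)=\frac{x_1-u}{t_1}+\frac{x_2-u}{t_2}=\kappa_sh.$$

For $0<\tau\le s$, the point $z_3=u-\tau h$ lies in $K$, and $\frac{\kappa_s}{\tau}(z_3-u)=-\kappa_sh$. Diagonal convexity of order $3$ at $u$ therefore yields

$$\kappa_s\,\frac{-\phi_y(u,u-\tau h)}{\tau}\le\frac{n_1}{t_1}\phi_y(u,z_1)+\frac{n_2}{t_2}\phi_y(u,z_2)<c_1+c_2.$$

Since $\kappa_s\to1$ as $s\to0^+$, we get $L_y(w;h)\le c_1+c_2$. By Lemma 3.2(c), $D_y(w;\cdot)$ is subadditive. Inequality (8) follows from subadditivity, homogeneity and $D_y(w;0)=0$. $\square$

We can now prove the general existence theorem.

**Theorem 3.4.** *Let $\sigma:K\to K$ be continuous and put $Y=\sigma(K)$. Suppose that*

(i) *$\phi_y$ is $\alpha$-monotone for all $y\in Y$, where $\alpha$ satisfies* (S) *on $K$;*

(ii) *$\phi_y$ is $0$-diagonally convex of order $3$ for all $y\in Y$, and $b$ is convex in its second argument;*

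(iii) *$\phi_y$ is upper hemicontinuous for all $y\in Y$, and* (H3) *holds;*

(iv) *for each $v\in K$, the function $\beta(\cdot,v)$ is upper semicontinuous on compact subsets of $K$;*

(v) *(Coercivity) there are a compact set $K_0\subset K$ and a nonempty compact convex set $B\subset K$ such that each $w\in K\setminus K_0$ admits $v\in B$ and $y\in\Lambda(\sigma(w))$ with $\phi(y,w,v)+\beta(w,v)<0$.*

*Then the set $\Sigma$ of all $\bar w\in K$ such that*

$$\phi(\sigma(\bar w),\bar w,v)+b(\bar w,v)-b(\bar w,\bar w)\ge0\quad\text{for all }v\in K \tag{9}$$

*is nonempty and compact. Moreover, each $\bar w\in\Sigma$ satisfies $\phi(y,\bar w,v)+\beta(\bar w,v)\ge0$ for all $y\in\Lambda(\sigma(\bar w))$ and $v\in K$.*

*Proof.* Assumptions (H1)–(H3) hold. Define

$$G(w,v)=D_{\sigma(w)}(w;v-w)+\beta(w,v)\in[-\infty,+\infty).$$

By Lemma 3.2(a) and (c),

$$G(w,v)\le\phi(y,w,v)+\beta(w,v)\quad\text{for all }y\in\Lambda(\sigma(w)). \tag{10}$$

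*Step 1: transfer of a strict inequality.* Let $C\subset K$ be compact, $w\in C$, $v\in K$ and $G(w,v)<0$. We claim that there are $x\in[w,v]$ and a neighbourhood $U$ of $w$ such that $G(u,x)<0$ for all $u\in U\cap C$.

Choose $c$ with $D_{\sigma(w)}(w;v-w)<c<-\beta(w,v)$. Lemma 3.2(b) and (c) give $t\in(0,1)$ and $x=w+t(v-w)$ such that $D_{\sigma(u)}(u;x-u)<tc$ for all $u\in C$ near $w$. By convexity, $\beta(w,x)\le t\beta(w,v)<-tc$. By (iv), $\beta(u,x)<-tc$ for all $u\in C$ near $w$. Adding the two estimates proves the claim.

*Step 2: compact convex subsets.* Let $C\subset K$ be nonempty, compact and convex. For $v\in C$, let $F(v)$ be the closure of $\{u\in C:G(u,v)\ge0\}$. Let $u=\sum\lambda_iv_i$ be a convex combination in $C$ with all $\lambda_i>0$. By (8) and the convexity of $\beta(u,\cdot)$, we have $\sum\lambda_iG(u,v_i)\ge0$. Hence $u\in F(v_i)$ for some $i$.

Lemma 2.6 now gives a point $w\in\bigcap_{v\in C}F(v)$. If $G(w,v)<0$ for some $v\in C$, Step 1 produces $x\in C$ with $w\notin F(x)$, which is impossible. Thus $G(w,v)\ge0$ for all $v\in C$.

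*Step 3: the whole set.* Let

$$\Sigma'=\{w\in K:G(w,v)\ge0\text{ for all }v\in K\}.$$

By (v) and (10), $\Sigma'\subset K_0$. By Step 1 with $C=K_0$, the set $\Sigma'$ is closed in $K_0$, hence compact.

Suppose that $\Sigma'$ is empty. By Step 1 and the compactness of $K_0$, there are $x_1,\dots,x_m\in K$ such that every $u\in K_0$ satisfies $G(u,x_i)<0$ for some $i$. The set $C=\operatorname{co}(B\cup\{x_1,\dots,x_m\})$ is compact and convex. Step 2 gives $w\in C$ with $G(w,v)\ge0$ for all $v\in C$. Since the $x_i$ lie in $C$, we have $w\notin K_0$. Then (v) and (10) give $v\in B\subset C$ with $G(w,v)<0$, a contradiction.

*Step 4: identification of $\Sigma$.* By (10), every point of $\Sigma'$ satisfies the last assertion of the theorem. Since $\sigma(w)\in\Lambda(\sigma(w))$, it follows that $\Sigma'\subset\Sigma$. Conversely, let $w\in\Sigma$, $v\in K$ and $0<\tau\le1$. Then

$$\frac{\phi(\sigma(w),w,w+\tau(v-w))}{\tau}\ge-\frac{\beta(w,w+\tau(v-w))}{\tau}\ge-\beta(w,v).$$

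Lemma 3.2(c) gives $G(w,v)\ge0$. Hence $\Sigma=\Sigma'$. $\square$

A constant map $\sigma$ gives our result for problem (1).

**Theorem 3.5.** *Let $K$ be a nonempty convex subset of a Hausdorff topological vector space, and let $y_0\in K$. Suppose that*

(i) *$\phi_{y_0}$ is $\alpha$-monotone, where $\alpha$ satisfies* (S) *on $K$;*

(ii) *$\phi_{y_0}$ is $0$-diagonally convex of order $3$, inequality* (4) *holds for $y=y_0$ and every $y'\in K$, and $b$ is convex in its second argument;*

(iii) *every $\phi_y$ is upper hemicontinuous, and $\phi(y_0,v,\cdot)$ is lower semicontinuous on compact subsets of $K$ for each $v\in K$;*

(iv) *for each $v\in K$, the function $w\mapsto b(w,v)-b(w,w)$ is upper semicontinuous on compact subsets of $K$;*

(v) *(Coercivity) there are a compact set $K_0\subset K$ and a nonempty compact convex set $B\subset K$ such that each $w\in K\setminus K_0$ admits $v\in B$ and $y\in K$ with $\phi(y,w,v)+b(w,v)-b(w,w)<0$.*

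*Then the solution set of problem* (1) *is nonempty and compact.*

*Proof.* By (ii) and (iii), $\Lambda(y_0)=K$. Apply Theorem 3.4 with $\sigma\equiv y_0$. Its last assertion shows that $\Sigma$ is the solution set of (1). $\square$

**Remark 1.** The hypotheses of [6, Theorem 3.2] imply those of Theorem 3.5, for any choice of $y_0$.

- There $\alpha$ is upper semicontinuous, and both $\alpha(tz)$ and $\frac d{dt}\alpha(tz)$ tend to $0$ as $t\to0$. Hence $\alpha(tz)/t\to0$, and Lemma 2.5(a) gives (S).
- There $\sum_i\lambda_i\phi(y_i,w,v_i)\ge0$ for all convex combinations $w=\sum_i\lambda_iv_i$ and all $y_i\in K$. Two and three terms give what (ii) requires of $\phi$.
- There $b$ is jointly lower semicontinuous and is upper semicontinuous in its first argument, which gives (iv).
- Condition (iii) is a part of the corresponding assumption in [6], and the coercivity condition there is a special case of (v) with $K_0=B$.

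**Remark 2.** The error enters the proofs only through Lemma 3.1 and (5). The results of this section therefore remain valid for an error of two variables, $f(w,v)+f(v,w)\le\alpha(w,v)$. One only has to replace the left-hand side of (5) by $n\sum_{i=0}^{n-1}\alpha(x_i,x_{i+1})$, where $x_i=u+\frac in(w+th-u)$ and $w+th\in K$.

## 4. Sharpness of the assumptions

We first consider the assumption on the error.

**Theorem 4.1.** *Let $K$ be a weakly compact convex subset of a Banach space $E$, and suppose that $K$ is not norm compact. Let $p$ be a compact seminorm that does not vanish identically on $K-K$, let $\omega$ be a modulus, and put $\alpha(z)=\omega(\|z\|,p(z))$. The following assertions are equivalent.*

(a) $\inf_{0<s\le r\le1}\omega(r,s)/(rs)=0$.

(b) *$\alpha$ satisfies* (S) *on $K$.*

(c) *Problem* (1) *has a solution whenever $\phi_{y_0}$ is $\alpha$-monotone and conditions* (ii)–(iv) *of Theorem 3.5 hold.*

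(d) *Let $A:E\to E^*$ be any Lipschitz operator with $\langle Aw-Av,w-v\rangle\ge-\alpha(w-v)$ on $K$, and let $j:E\to\mathbb R$ be any Lipschitz convex function. Then there is $\bar w\in K$ such that*

$$\langle A\bar w,v-\bar w\rangle+j(v)-j(\bar w)\ge0\quad\text{for all }v\in K. \tag{11}$$

*Proof.* The implication (a)$\Rightarrow$(b) is Lemma 2.5(b). The implication (b)$\Rightarrow$(c) is Theorem 3.5 with $K_0=B=K$. For (c)$\Rightarrow$(d), take $\phi(y,w,v)=\langle Aw,v-w\rangle$ and $b(w,v)=j(v)$.

To prove (d)$\Rightarrow$(a), suppose that $\omega(r,s)\ge\kappa rs$ for $0<s\le r\le1$, with $\kappa>0$. Put $R=\max\{1,\operatorname{diam}K\}$ and $\gamma=\kappa/R^2$. For $z\in K-K$ we have

$$\alpha(z)\ge\omega\big(\|z\|/R,\,p(z)/R\big)\ge\gamma\,\|z\|\,p(z).$$

Multiplying $A$ and $j$ by $\gamma$ does not change the solutions of (11). It is therefore enough to construct Lipschitz data for which (11) has no solution and

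$$\langle Aw-Av,w-v\rangle\ge-\|w-v\|\,p(w-v). \tag{12}$$

*Step 1: a polygonal line in $K$.* By the Eberlein–Šmulian theorem, $K$ contains a weakly convergent sequence $(x_k)$ with no norm convergent subsequence. After a translation and passage to a subsequence, we may assume that $0\in K$, $x_k\rightharpoonup0$ and $\|x_k\|\to\rho\in(0,R]$.

Since $p$ does not vanish identically on $K-K$, there is $z_0\in K$ with $p(z_0)>0$. By the Hahn–Banach theorem there is $x^*\in E^*$ with $|\langle x^*,\cdot\rangle|\le p$ and $\langle x^*,z_0\rangle=p(z_0)$. In particular $\|x^*\|\le1$. Put

$$\theta_k=\frac{|\langle x^*,x_k\rangle|+1/k}{p(z_0)},\qquad u_k=(1-\theta_k)x_k+\theta_kz_0,\qquad t_k=\langle x^*,u_k\rangle.$$

Then $\theta_k\to0$. For large $k$ we have $u_k\in K$ and $t_k\ge1/k$. Also $u_k\rightharpoonup0$, $\|u_k\|\to\rho$ and $t_k\to0$.

Choose $u_k^*\in E^*$ of norm one with $\langle u_k^*,u_k\rangle=\|u_k\|$. Passing to a subsequence, we may assume that $u_k\in K$ for all $k$, that $(t_k)$ is positive and strictly decreasing, and that

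$$\tfrac9{10}\rho\le\|u_k\|\le\tfrac{11}{10}\rho,\qquad|\langle u_k^*,u_{k+1}\rangle|\le\tfrac1{10}\rho.$$

Let $x=(1-\theta)u_k+\theta u_{k+1}$ with $\theta\in[0,1]$. If $\theta\le2/3$, then $\|x\|\ge\langle u_k^*,x\rangle\ge\frac7{30}\rho$. If $\theta\ge2/3$, the triangle inequality gives the same bound. Thus, with $\delta=\rho/5$,

$$\|x\|\ge\delta\quad\text{for all }x\in[u_k,u_{k+1}]\text{ and all }k. \tag{13}$$

*Step 2: the data.* The set $\Delta=\{\xi\in[0,1]^{\mathbb N}:\sum_k\xi_k\le1\}$ is convex and compact in the product topology. Put $P\xi=\sum_k\xi_ku_k\in K$. Since $u_k\rightharpoonup0$ and $t_k\to0$, the map $P$ is continuous into the weak topology, and $\xi\mapsto\sum_k\xi_kt_k^2$ is continuous. We may therefore define

$$j(x)=\min_{\xi\in\Delta}\Big\{\sum_k\xi_kt_k^2+(R+1)\|x-P\xi\|\Big\},\qquad Aw=(\|w\|-\delta)\,x^*.$$

The function $j$ is convex and Lipschitz. The operator $A$ is Lipschitz, and it satisfies (12) because

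$$\langle Aw-Av,w-v\rangle=(\|w\|-\|v\|)\,\langle x^*,w-v\rangle.$$

*Step 3: there is no solution.* Suppose that $w\in K$ solves (11), and put $\lambda=\|w\|-\delta$. Then $|\lambda|\le R$, and $w$ minimizes $j+\lambda\langle x^*,\cdot\rangle$ on $K$. Let

$$q(\xi)=\sum_k\xi_k(t_k^2+\lambda t_k),$$

and let $\xi\in\Delta$ attain the minimum that defines $j(w)$. For every $\xi'\in\Delta$,

$$\begin{aligned}q(\xi')&\ge j(P\xi')+\lambda\langle x^*,P\xi'\rangle\ge j(w)+\lambda\langle x^*,w\rangle\\&=q(\xi)+(R+1)\|w-P\xi\|+\lambda\langle x^*,w-P\xi\rangle\ge q(\xi)+\|w-P\xi\|.\end{aligned}$$

Hence $w=P\xi$, and $\xi$ minimizes $q$ on $\Delta$.

If $\lambda\ge0$, all coefficients $t_k^2+\lambda t_k$ are positive. Then $\xi=0$ and $w=0$, so $\lambda=-\delta<0$, a contradiction.

If $\lambda<0$, the coefficients tend to $0$ and are negative for large $k$, so they have a negative minimum. The function $t\mapsto t^2+\lambda t$ is strictly convex and $(t_k)$ is strictly decreasing. The minimum is therefore attained at one index or at two consecutive indices. The minimizer $\xi$ has total mass one and is supported on these indices. Thus $w\in[u_k,u_{k+1}]$ for some $k$, and (13) gives $\lambda\ge0$, again a contradiction. $\square$

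**Example 1.** Let $K$ and $p$ be as in Theorem 4.1, and call $\alpha$ *admissible* if (c) holds.

(a) For $\mu,\nu\ge0$, the error $\|z\|^\mu p(z)^\nu$ is admissible if and only if $\nu>1$ or $\mu+\nu>2$. Indeed, the quotient in (3) equals $r^{\mu-1}s^{\nu-1}$. If $\nu>1$, let $s\to0$. If $\nu\le1$, its infimum over $s$ is $r^{\mu+\nu-2}$.

(b) For $\mu,\nu>1$, the error $\|z\|^\mu+p(z)^\nu$ is admissible if and only if

$$\mu>2\quad\text{and}\quad\frac1\mu+\frac1\nu<1.$$

If these inequalities hold, choose $\theta$ with $\max\{1,1/(\nu-1)\}<\theta<\mu-1$. For $s=r^\theta$, the quotient in (3) is $r^{\mu-1-\theta}+r^{\theta(\nu-1)-1}$, which tends to $0$ with $r$. If $\mu\le2$, then $r^\mu\ge rs$. If $1/\mu+1/\nu\ge1$, Young's inequality gives $rs\le r^\mu+s^{\mu/(\mu-1)}\le r^\mu+s^\nu$.

**Remark 3.** The error $\|z\|^4+p(z)^{3/2}$ is admissible, although it is neither weakly upper semicontinuous at $0$ nor $o(\|z\|^2)$. In contrast, $\|z\|^3$ and $p(z)^{3/2}$ are both admissible, but their sum is not. So the threshold cannot be found by treating the norm and the compact seminorm separately.

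We turn to the convexity assumption. It cannot be reduced to two points.

**Example 2.** Let $K$ be the closed unit disc in $\mathbb C=\mathbb R^2$. Put $g(z)=\operatorname{Re}(z^3)/|z|^2$, $g(0)=0$, $\phi(y,w,v)=g(v-w)$ and $b=0$. The function $g$ is continuous and is linear on each line through $0$. Hence every $\phi_y$ is monotone and $0$-diagonally convex of order $2$. All hypotheses of Theorem 3.5 hold with $\alpha=0$, except diagonal convexity of order $3$.

However, $g=-1$ at the three cube roots of $-1$. At each $w\in K$, one of these three directions belongs to $T(w)$. So (1) has no solution.

In fact, the three-point condition is necessary if the theorem is to hold on all compact convex subsets and for all linear perturbations.

**Proposition 4.2.** *Assume* (H1)–(H3) *with $Y=\{y\}$. If $f=\phi_y$ is not $0$-diagonally convex of order $3$, then there are a triangle $\Theta\subset K$ and a linear functional $\ell$ on $\operatorname{span}(\Theta-\Theta)$ such that no $u\in\Theta$ satisfies $f(u,v)+\ell(v-u)\ge0$ for all $v\in\Theta$.*

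*Proof.* Let $w=\sum_{i=1}^3\lambda_iv_i$ be a convex combination with $a:=\sum_i\lambda_if(w,v_i)<0$. Order $2$ forces all $\lambda_i>0$. It also forces the $v_i$ to be affinely independent. Otherwise, each extreme point of the polytope of weights representing $w$ would have at most two nonzero entries, and $a\ge0$ would follow.

Put $h_i=v_i-w$. Up to a factor, the only linear relation among the $h_i$ is $\sum\lambda_ih_i=0$. So $\ell(h_i)=a-f(w,v_i)$ defines a linear functional on their span, and $D_y(w;h_i)<-\ell(h_i)$.

Apply Lemma 3.2(b) and (c) with $C=\operatorname{co}\{v_1,v_2,v_3\}$, and use the continuity of $\ell$. We obtain points $x_i=w+t_ih_i$, $0<t_i<1$, such that for all $u\in C$ near $w$,

$$D_y(u;x_i-u)+\ell(x_i-u)<0,\qquad i=1,2,3. \tag{14}$$

Let $\pi_1,\pi_2,\pi_3$ be the barycentric coordinates with respect to $x_1,x_2,x_3$. They are positive at $w$. For small $\varepsilon>0$, the set

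$$\Theta=\{u:\pi_i(u)\le\pi_i(w)+\varepsilon,\ i=1,2,3\}$$

is a triangle contained in $C$ on which (14) holds and all $\pi_i$ are positive.

Let $u\in\Theta$. Since $\sum\pi_i=1$, some $i$ satisfies $\pi_i(u)<\pi_i(w)+\varepsilon$. Moving from $u$ towards $x_i$ decreases the other two coordinates. Hence $v_\tau=u+\tau(x_i-u)\in\Theta$ for small $\tau>0$. By (14) and Lemma 3.2(c), some such $\tau$ gives $f(u,v_\tau)+\ell(v_\tau-u)<0$. $\square$

**Remark 4.** The reduction to three points comes from monotonicity. Without it, no fixed order is enough, even for continuous bifunctions.

Let $a_0,\dots,a_m$ be the vertices of a regular simplex centred at $0$ in $\mathbb R^m$, and let $Z=\bigcup_i\mathbb R_+a_i$. Any $m$ of the $a_i$ are linearly independent. So there is $c>0$ with $\|\sum_kq_k\|\ge c\sum_k\|q_k\|$ for all $q_1,\dots,q_m\in Z$. Put

$$g(z)=(1+1/c)\operatorname{dist}(z,Z)-\|z\|.$$

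Suppose that $z_1+\dots+z_m=0$. Let $q_k\in Z$ be nearest to $z_k$, and let $d=\sum_k\|z_k-q_k\|$. Then

$$d\ge\Big\|\sum_kq_k\Big\|\ge c\Big(\sum_k\|z_k\|-d\Big),$$

that is, $\sum_kg(z_k)\ge0$. Since $g$ is positively homogeneous, $f(w,v)=g(v-w)$ is $0$-diagonally convex of order $m$. Yet (EP) has no solution on the unit ball, because at every point some $a_i$ is a feasible direction, and $g(a_i)<0$.

## 5. Application to mixed variational inequalities

In this section $E$ is a reflexive Banach space, $K\subset E$ is nonempty, closed and convex, $p$ is a compact seminorm, and $j:K\to\mathbb R$ is convex and lower semicontinuous. We first treat the variational-like inequality of [14], in which the parameter is the unknown itself.

**Corollary 1.** *Let $N:K\times K\to E^*$ and $\eta:K\times K\to E$, with $\eta(v,w)=-\eta(w,v)$. Let $\omega$ be a modulus satisfying* (3). *Suppose that*

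(i) *$\langle N(w,y)-N(v,y),\eta(w,v)\rangle\ge-\omega(\|w-v\|,p(w-v))$ for all $y,w,v\in K$;*

(ii) *for each $y\in K$, the bifunction $(w,v)\mapsto\langle N(w,y),\eta(v,w)\rangle$ is upper hemicontinuous and convex in $v$;*

(iii) *for each $v\in K$, the function $(y,w)\mapsto\langle N(v,y),\eta(w,v)\rangle$ is weakly lower semicontinuous on bounded subsets of $K\times K$;*

(iv) *(Coercivity) there are $v_0\in K$ and $R_0>0$ such that $\langle N(w,w),\eta(v_0,w)\rangle+j(v_0)-j(w)<0$ for all $w\in K$ with $\|w\|>R_0$.*

*Then the set of $\bar w\in K$ such that*

$$\langle N(\bar w,\bar w),\eta(v,\bar w)\rangle+j(v)-j(\bar w)\ge0\quad\text{for all }v\in K$$

*is nonempty and weakly compact.*

*Proof.* Put $\phi(y,w,v)=\langle N(w,y),\eta(v,w)\rangle$ and $b(w,v)=j(v)$. Each $\phi_y$ vanishes on the diagonal and is convex in its second argument, so it is $0$-diagonally convex of every order. Condition (S) holds by Lemma 2.5(b). Apply Theorem 3.4 with $\sigma(w)=w$, $K_0=\{w\in K:\|w\|\le R_0\}$ and $B=\{v_0\}$. $\square$

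For operators, the error may also depend on the size of the arguments.

**Corollary 2.** *Let $A:K\to E^*$ be weakly continuous along segments. Suppose that*

(i) *for every $R>0$ there is a modulus $\omega_R$ satisfying* (3) *such that*

$$\langle Aw-Av,w-v\rangle\ge-\omega_R\big(\|w-v\|,p(w-v)\big)\quad\text{for all }w,v\in K\text{ with }\|w\|,\|v\|\le R;$$

(ii) *(Coercivity) there are $v_0\in K$ and $R_0>0$ such that $\langle Aw,v_0-w\rangle+j(v_0)-j(w)<0$ for all $w\in K$ with $\|w\|>R_0$.*

*Then the mixed variational inequality* (11) *has a solution.*

*Proof.* Fix $R>\max\{R_0,\|v_0\|\}$. By Theorem 3.5 and Lemma 2.5(b), the inequality has a solution $\bar w$ on the weakly compact set $\{w\in K:\|w\|\le R\}$. By (ii), $\|\bar w\|\le R_0<R$. So $\bar w$ is a local minimizer on $K$ of the convex function $v\mapsto\langle A\bar w,v\rangle+j(v)$, and hence a global one. $\square$

**Remark 5.** Semibounded variation [10] corresponds to $\omega_R(r,s)=c_R(s)$ with $c_R(s)=o(s)$. For nondecreasing $c_R$, condition (3) asks only that $\liminf_{s\to0^+}c_R(s)/s=0$. Corollary 2 also allows the error to depend on the full norm. By Theorem 4.1, condition (3) cannot be weakened, even for Lipschitz operators with one-dimensional range.

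## 6. Concluding remarks

Theorem 3.5 extends the existence theorem of [6] in three respects:

- The semicontinuity of $\alpha$ and its behaviour along rays are replaced by condition (S). For errors $\omega(\|z\|,p(z))$, this condition is necessary and sufficient on every set covered by Theorem 4.1.
- Monotonicity and lower semicontinuity are required at a single value of the parameter.
- Diagonal convexity is tested on at most three points, and two are not enough. By Lemma 3.3, order $3$ implies all orders for $\phi_{y_0}$ under the other hypotheses. This last point therefore reduces what has to be verified, and does not enlarge the class of bifunctions.

We do not claim that (S) is necessary for an arbitrary function $\alpha$. We have also not treated the relaxed quasimonotonicity notions of [1, 2, 5], to which the summation in Lemma 3.1 does not apply, or the iterative method of [6].
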